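# Mean Envelopes and Tightness in Posterior Consistency

Claude

*Autonomous unpublished manuscript*

## SUMMARY

For i.i.d. observations and a prior with the true density in its Kullback-Leibler support, Salinetti (2003) showed that the hypo-Strong Law of Large Numbers makes posterior consistency equivalent to tightness. Under the analogous support condition, the equivalence is proved here for stationary ergodic observations and upper semicontinuous subadditive criteria whose limit has a unique maximizer. The usual integrable envelope is replaced by a local bound on one conditional expectation, called a mean envelope. For likelihoods of dependent and misspecified models at finite Kullback-Leibler rate the bound is automatic, and weak continuity of the predictive laws may replace semicontinuity.

For i.i.d. observations and upper semicontinuous additive criteria whose negative parts have locally bounded means, the bound is necessary and sufficient for the equivalence to hold for all such priors. When mean envelopes exist, the criterion depends only on the sample, and the present has finite mutual information with the past, exponential consistency for all such priors is characterized without any continuity.

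*Keywords:* CONSISTENCY; ERGODIC OBSERVATIONS; HYPO-CONVERGENCE; MISSPECIFICATION; TIGHTNESS.

## 1. INTRODUCTION

A posterior can fail to be consistent by accumulating near a wrong parameter, or by leaving every compact set. Salinetti (2003, Propositions 4.2 and 4.3) excluded the first possibility for i.i.d. observations from the model, assuming Kullback-Leibler support and the hypo-Strong Law of Large Numbers (hypo-SLLN) for the log-likelihood. Consistency is then the same as tightness. The hypo-SLLN is in turn derived from upper semicontinuity and from the local integrable envelope of Wald (1949); see Hess (1996), and Korf and Wets (2001) for ergodic sequences.

In the discussion of that paper, Ghosh, and Ghosal and van der Vaart, objected that an integral should need less control than a supremum. For likelihoods and i.i.d. data, tests and martingales confirm this (Schwartz, 1965; Barron, 1988; Walker, 2004). They also cover misspecified models at finite divergence (Kleijn and van der Vaart, 2006; Ramamoorthi et al., 2015). In that setting our sufficient conditions add little to what is known.

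For dependent data and misspecified models, or for general loss functions, the general theorems known to us still make assumptions on the paths of the empirical criterion. Shalizi (2009) requires uniform convergence on sieves. Mildner (2026), in a wider framework which includes rates, requires an almost sure bound on the prior mass of the parameters where the criterion overshoots its limit. The closest analogue of Salinetti's theorem is due to Douc et al. (2020). It concerns well-specified partially observed Markov models, and assumes consistency of approximate Maximum Likelihood Estimators on compact sets.

The aim here is to find what should take the place of Wald's envelope when the likelihood is integrated. We ask only that the likelihood, divided by a random variable with integrable logarithm, have conditional mean at most one, locally uniformly in the parameter. Together with semicontinuity, this gives a hypo-SLLN for integrals under arbitrary ergodic sampling, even where the ordinary hypo-SLLN fails. For i.i.d. data, under a local bound on the negative part of the criterion, no weaker condition works for all priors.

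Several tools are borrowed. The duality behind mean envelopes is that of log-optimal portfolios (Algoet and Cover, 1988) and of the reverse information projection (Li, 1999; Lardy et al., 2024; Larsson et al., 2025). For i.i.d. likelihoods the rate $w$ below is, up to sign, the optimal growth rate studied in that literature; see also Ram and Ramdas (2026). Subadditivity for hidden Markov likelihoods goes back to Leroux (1992).

Section 2 fixes the setting. Section 3 contains the law for integrals and its converses. Section 4 gives the consistency theorems and two examples. Section 5 compares them with maximum likelihood, and Section 6 collects what remains open.

## 2. PROBLEM SETTING

Let $T$ be an invertible ergodic measure preserving map of a complete probability space $(\Omega,\mathcal A,\mathbb P)$. Let $\mathcal F_0$ be a sub-$\sigma$-field containing the null sets, such that $\mathcal F_n=T^{-n}\mathcal F_0$ increases with $n$. The observations $X_n=X_0\circ T^n$ are $\mathcal F_n$-measurable, with values in a Polish space $E$. The filtration is called *natural* if $\mathcal F_0$ is generated by $X_0,X_{-1},\dots$ and the null sets. In general it may also carry covariates.

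The parameter space $\Theta$ is Polish. A *criterion* is a sequence of $\mathcal F_n\otimes\mathcal B(\Theta)$-measurable maps $S_n:\Omega\times\Theta\to[-\infty,\infty)$ with

$$S_{n+k}(\omega,\theta)\le S_n(\omega,\theta)+S_k(T^n\omega,\theta).\tag{1}$$

Put $h=S_1$ and $H_n=S_n/n$, and assume $\mathbb E\,h^+(\theta)<\infty$ for each $\theta$. By the subadditive ergodic theorem (Kingman, 1973), for each $\theta$,

$$H_n(\theta)\to H_0(\theta)=\inf_k\mathbb E\,S_k(\theta)/k\qquad\text{a.s.}$$

The criterion is *additive* if (1) is an equality. Two additive cases will be singled out.

In the *i.i.d. case* the observations are independent, the filtration is natural and $h=h(X_1,\theta)$. Here $-h$ may be any loss function.

In the *likelihood case* $X_1$ has a conditional density $q(x|\omega)$ given $\mathcal F_0$, with respect to a $\sigma$-finite measure $\lambda$. The model specifies jointly measurable predictive densities $f_\theta(x|\omega)$, which may depend on $\mathcal F_0$ in any way, and

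$$h(\omega,\theta)=\log\frac{f_\theta(X_1|\omega)}{q(X_1|\omega)}.$$

Then $K(\theta)=-H_0(\theta)$ is the Kullback-Leibler rate. The density $q$ need not belong to the model, and it cancels from the posterior.

For a prior $\Pi$ write

$$N_n(B)=\int_Be^{S_n(\theta)}\,\Pi(d\theta),\qquad \Pi_n(B)=\frac{N_n(B)}{N_n(\Theta)}.$$

Only priors with $N_n(\Theta)<\infty$ a.s. for all $n$ are considered. This is no restriction in the likelihood case, where $\mathbb E N_n(\Theta)\le1$. Let $m(\Pi)$ be the $\Pi$-essential supremum of $H_0$. For $c<m(\Pi)$, Fubini's theorem and Fatou's lemma on $\{H_0>c\}$ give $e^{-nc}N_n(\Theta)\to\infty$ a.s. Hence

$$\liminf_n n^{-1}\log N_n(\Theta)\ge m(\Pi)\qquad\text{a.s.}\tag{2}$$

Consistency at $\theta_0$ means that $\Pi_n(U^c)\to0$ for every open neighborhood $U$ of $\theta_0$. A sequence $a_n\geq 0$ tends to zero *exponentially* if $\limsup n^{-1}\log a_n<0$. Two conditions on $\theta_0$ will be used:

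**(A)** $\Pi\{H_0>H_0(\theta_0)-\delta\}>0$ for every $\delta>0$.

**(B)** $H_0(\theta_0)$ is finite, and $H_0(\theta)<H_0(\theta_0)$ for $\theta\ne\theta_0$.

For a well-specified i.i.d. model, (A) is Kullback-Leibler support and (B) is identifiability.

Suprema over Borel subsets of $\Theta$ are measurable, because each $\mathcal F_n$ is complete. Neighborhoods are always open.

## 3. MEAN ENVELOPES AND A HYPO-STRONG LAW FOR INTEGRALS

An integrable $\mathcal F_k$-measurable variable $\alpha$ is a *mean envelope of order $k$* for $B\subset\Theta$ if

$$\mathbb E\big[e^{S_k(\theta)-\alpha}\,\big|\,\mathcal F_0\big]\le1\quad\text{a.s., for each }\theta\in B.\tag{3}$$

Let $W_k(B)$ be the infimum of $\mathbb E\alpha$ over such $\alpha$, with $W_k(B)=\infty$ if there is none. Define

$$w(B)=\inf_kW_k(B)/k,\qquad w^*(\theta)=\inf_{V\ni\theta}w(V),$$

where $V$ runs over the neighborhoods of $\theta$. Jensen's inequality gives $w^*\ge H_0$. The basic condition at a point $\theta$ is

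**(M)** $W_1(V)<\infty$ for some neighborhood $V$ of $\theta$.

Wald's condition $\mathbb E\sup_Vh^+<\infty$ implies (M), with $\alpha=\sup_Vh^+$. For i.i.d. data, (3) with $k=1$ and $\alpha=h(\theta_0)$ is the central condition used by Grünwald and Mehta (2020). In the likelihood case, $\alpha=0$ is a mean envelope for all of $\Theta$.

Mean envelopes can be concatenated. If $\alpha$ and $\alpha'$ have orders $k$ and $l$, then $\alpha+\alpha'\circ T^k$ has order $k+l$, as one sees from (1) by conditioning on $\mathcal F_k$. By convexity of the exponential, mean envelopes of the same order can also be averaged.

**Proposition 3.1.** *Let $B$ be a Borel set with $W_1(B)<\infty$. For every $c>w(B)$ there are mean envelopes $A_n$ of order $n$ for $B$ such that $A_n/n$ converges, a.s. and in $L^1$, to a constant smaller than $c$. Consequently, for every prior,*

$$\limsup_n n^{-1}\log N_n(B)\le w(B)\qquad\text{a.s.}\tag{4}$$

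*Proof.* Take $\beta$ of order 1, and $\alpha$ of order $k$ with $\mathbb E\alpha<kc$. For $n\ge2k$ and $0\le r<k$, divide $\{1,\dots,n\}$ into $r$ single steps, then as many blocks of length $k$ as possible, then single steps. Concatenate the corresponding shifts of $\beta$ and $\alpha$, and average over $r$. This gives a mean envelope

$$A_n=\frac1k\sum_{i=0}^{n-k}\alpha\circ T^i+R_n,\qquad |R_n|\le\sum_{i=0}^{k-1}\big(|\beta|\circ T^i+|\beta|\circ T^{n-1-i}\big).$$

By the ergodic theorem, $A_n/n\to\mathbb E\alpha/k$ a.s. and in $L^1$. Since $\mathbb E[N_n(B)e^{-A_n}]\le1$, Markov's inequality and the Borel-Cantelli lemma give $N_n(B)\le n^2e^{A_n}$ eventually, a.s. Let $c$ decrease to $w(B)$. $\square$

Condition (M) says only that a certain quantity is finite. Under either of the following conditions at $\theta$, finiteness forces the correct local value. Each condition is required for all $k$, or just for $k=1$ if the criterion is additive. The null sets may depend on $\theta$.

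**(U1)** Almost surely, $S_k(\omega,\cdot)$ is upper semicontinuous at $\theta$.

**(U2)** Let $Q_k(\omega,\cdot)$ be the conditional law of $(X_1,\dots,X_k)$ given $\mathcal F_0$. There is an $\mathcal F_0\otimes\mathcal B(\Theta)$-measurable family of measures $M_k(\omega,\theta',\cdot)$ on $E^k$, of constant total mass $c_k\in(0,\infty)$, which is a.s. weakly continuous in $\theta'$ at $\theta$. For each $\theta'$, $e^{S_k(\theta')}$ is a.s. the value at $(X_1,\dots,X_k)$ of the density with respect to $Q_k$ of the absolutely continuous part of $M_k$.

Condition (U2) implies (M), with $\alpha=\log c_1$.

**Proposition 3.2.** *If (M) and (U1) hold at $\theta$, or if (U2) holds at $\theta$, then $w^*(\theta)=H_0(\theta)$.*

*Proof.* It suffices to show that $\inf_VW_k(V)\le\mathbb E S_k(\theta)$ for each $k$ covered by the hypothesis. Below, $V$ decreases through balls centered at $\theta$.

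Assume (M) and (U1). By concatenation some neighborhood $V_0$ has a mean envelope $\alpha$ of order $k$. For $V\subset V_0$ and $L>0$, put $s_V=\sup_VS_k$ and

$$\alpha_V=\max\{\min(s_V,\alpha+L),-L\}+\log(1+e^{-L}).$$

For $\theta'\in V$,

$$e^{S_k(\theta')-\alpha_V}\le\frac{1+e^{S_k(\theta')-\alpha-L}}{1+e^{-L}},$$

so $\alpha_V$ is a mean envelope for $V$. It lies between $-L$ and $\alpha^++L+1$, and $s_V\downarrow S_k(\theta)$ a.s. Dominated convergence gives

$$\inf_VW_k(V)\le\mathbb E\max\{S_k(\theta),-L\}+e^{-L}.$$

Now let $L\to\infty$.

Assume (U2). We use the Donsker-Varadhan formula (Dupuis and Ellis, 1997, Lemma 1.4.3). For a probability $Q$ and a finite nonzero measure $M$ on $E^k$, it reads

$$\int\log\frac{dM^{ac}}{dQ}\,dQ=\inf_\varphi\Big\{\log\int e^{\varphi}dM-\int\varphi\,dQ\Big\},\tag{5}$$

where $\varphi$ is bounded and continuous. The infimum may be restricted to a fixed sequence $\varphi_1,\varphi_2,\dots$. Indeed, on a separable metric space all bounded continuous functions are bounded pointwise limits of sequences from one countable family of such functions. Put

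$$D_j(V)=\sup_{\theta'\in V}\log\int e^{\varphi_j}dM_k(\theta')-\int\varphi_j\,dQ_k,$$

$$\alpha_j=D_j(V)+\int\varphi_j\,dQ_k-\varphi_j(X_1,\dots,X_k).$$

Each $D_j(V)$ is $\mathcal F_0$-measurable and bounded uniformly in $V$. Each $\alpha_j$ satisfies (3) on $V$, and $\mathbb E[\alpha_j|\mathcal F_0]=D_j(V)$. Property (3) is preserved if the index $j\le J$ is chosen in an $\mathcal F_0$-measurable way. Therefore

$$W_k(V)\le\mathbb E\min_{j\le J}D_j(V).$$

Shrink $V$, using weak continuity, and then let $J\to\infty$. By (5) and monotone convergence, the right side tends to $\mathbb E S_k(\theta)$. $\square$

The upper hypo-limit of $H_n$ at $\theta$ is $\inf_V\limsup_n\sup_VH_n$. Its analogue for integrals, which is never larger, is

$$\bar H(\theta)=\inf_{V\ni\theta}\ \limsup_n n^{-1}\log N_n(V).$$

**Theorem 3.3.** *For every prior, almost surely, $\bar H(\theta)\le w^*(\theta)$ simultaneously at all points where (M) holds. In particular, $\bar H(\theta)\le H_0(\theta)$ simultaneously at all points where (M) and (U1) hold, or (U2) holds.*

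*Proof.* Apply (4) to those members $V$ of a countable base for which $W_1(V)<\infty$, and use Proposition 3.2. $\square$

The converses rest on a known form of log-optimal duality. The proof, included for completeness, follows Li (1999) and Lardy et al. (2024).

**Proposition 3.4.** *Let $\mathcal C$ be a nonempty convex set of nonnegative random variables with $\sup_{\mathcal C}\mathbb E\log^+Y<\infty$, and let $\epsilon>0$. There is an integrable $\sigma(\mathcal C)$-measurable $\alpha$ such that*

$$\mathbb E[Ye^{-\alpha}]\le1\ \text{ for all }Y\in\mathcal C,\qquad\mathbb E\alpha=\sup_{Y\in\mathcal C}\mathbb E\log(\epsilon+Y).$$

*Proof.* Call the supremum $s$, and let $U_j=\epsilon+Y_j$ be a maximizing sequence. Then

$$\mathbb E\log\cosh\frac{\log U_i-\log U_j}2=\mathbb E\log\frac{U_i+U_j}2-\frac{\mathbb E\log U_i+\mathbb E\log U_j}2\longrightarrow0.$$

By Jensen's inequality, $\log U_j$ is Cauchy in $L^1$. Let $\alpha$ be its limit, so that $\mathbb E\alpha=s$.

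For $U=\epsilon+Y$ and $0<t<1/2$, Fatou's lemma gives $\mathbb E\log((1-t)e^\alpha+tU)\le s$. Thus

$$\mathbb E\,t^{-1}\log\big(1+t(Ue^{-\alpha}-1)\big)\le0.$$

The integrand is at least $-2$. Fatou's lemma as $t\downarrow0$ gives $\mathbb E[Ue^{-\alpha}]\le1$. $\square$

In the i.i.d. case it follows that

$$W_1(B)<\infty\iff\sup_\mu\ \mathbb E\log^+\!\int e^{h(X_1,\theta)}\mu(d\theta)<\infty,\tag{6}$$

where $\mu$ runs over the finitely supported probabilities on $B$. One direction comes from $\log^+Y\le\alpha^++Ye^{-\alpha}$. For the other, Proposition 3.4 gives an $\alpha$ which is a function of $X_1$, and independence turns its bound into (3).

**Proposition 3.5.** *In the i.i.d. case, let (U1) hold at $\theta$, and let $\sup_{\theta'\in V}\mathbb E\,h^-(\theta')<\infty$ for a neighborhood $V$ of $\theta$. If (M) fails at $\theta$, there is a prior carried by a countable compact subset of $V$ such that, a.s., $N_n(\Theta)<\infty$ for all $n$ and*

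$$\limsup_n n^{-1}\log N_n(\Theta)=\infty.$$

*Proof.* By (6), choose finitely supported $\mu_j$ on $V$, within distance $1/j$ of $\theta$, with $\mathbb E\log^+\int e^hd\mu_j\ge j^2$. Put

$$\Pi=\sum_{j\geq 1}2^{-j}\mu_j,\qquad G(x)=\int e^{h(x,\theta')}\Pi(d\theta').$$

Then $\mathbb E\log^+G(X_1)\ge j^2-j\log2$ for all $j$, so this mean is infinite. The atoms of $\Pi$, together with $\theta$, form a compact set. By (U1), each $h(X_i,\cdot)$ is a.s. bounded above on it. Hence $G(X_i)$ and $N_n(\Theta)$ are a.s. finite.

Fix $b>\sup_V\mathbb Eh^-$ and $c>0$. The events $D_n=\{\log G(X_n)\ge(c+2b)n\}$ are independent, and $\sum\mathbb P(D_n)=\infty$. On $D_n$ let $\Pi^{(n)}$ be the probability with $\Pi$-density $e^{h(X_n,\cdot)}/G(X_n)$. Jensen's inequality gives

$$N_n(\Theta)\ge G(X_n)e^{-R_n},\qquad R_n=\sum_{i<n}\int h^-(X_i,\theta')\,\Pi^{(n)}(d\theta').$$

By independence and Markov's inequality, $\mathbb P(R_n\le2bn\,|\,X_n,X_{n+1},\dots)\ge1/2$ on $D_n$.

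Partition $\bigcup_{l\le n\le l'}D_n$ according to the last $D_n$ that occurs. The $n$-th piece depends only on $X_n,X_{n+1},\dots$, so

$$\mathbb P\big(N_n(\Theta)\ge e^{cn}\text{ for some }n\in[l,l']\big)\ge\tfrac12\,\mathbb P\Big(\bigcup_{l\le n\le l'}D_n\Big).$$

The right side tends to $1/2$ as $l'\to\infty$. Thus $N_n(\Theta)\ge e^{cn}$ infinitely often with probability at least $1/2$. This event is invariant under finite permutations, so it has probability one by the Hewitt-Savage law. Finally, $c$ is arbitrary. $\square$

When mean envelopes exist, the bound (4) is attained under the following assumption, which involves neither mixing nor continuity.

**(F)** The filtration is natural, $S_n(\theta)$ is a function of $X_1,\dots,X_n$ and $\theta$, and the mutual information $I=I(X_1;X_0,X_{-1},\dots)$ is finite.

One may add to $S_n$ the ergodic sums of an integrable $\mathcal F_1$-measurable variable free of $\theta$. This leaves the posterior unchanged and shifts $H_0$ and $w$ by the same constant. In particular, when $I<\infty$, the density $q$ in a likelihood ratio can be replaced by the marginal density of $X_1$.

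**Proposition 3.6.** *Assume (F). Let $B_1\supset B_2\supset\cdots$ be nonempty Borel sets with $W_1(B_1)<\infty$. There are finitely supported probabilities $\mu_j$ on $B_j$ such that, for $\Pi=\sum2^{-j}\mu_j$,*

$$\limsup_n n^{-1}\log N_n(\Theta)\ge\lim_jw(B_j)\qquad\text{a.s.}$$

*Proof.* We may suppose the limit finite. Let $I_k$ be the mutual information between $(X_1,\dots,X_k)$ and the past. The chain rule gives

$$I_k=\sum_{i=1}^k\{I-I(X_i;X_1,\dots,X_{i-1})\}.$$

The terms tend to zero, by stationarity and the continuity of mutual information along increasing $\sigma$-fields (Gray, 2011). So $I_k=o(k)$. Let $\rho_k$ be the logarithm of the density of $Q_k$ with respect to the unconditional law of $(X_1,\dots,X_k)$, evaluated at the observations. It is integrable, with mean $I_k$.

Fix $B=B_j$, and write $w=w(B)$ and $\epsilon_k=e^{k(w-1)}$. Apply Proposition 3.4, with $\epsilon=\epsilon_k$, to the convex hull of $\{e^{S_k(\theta)}:\theta\in B\}$. Its hypothesis holds because $W_k(B)<\infty$. The resulting $\alpha$ is a function of $X_1,\dots,X_k$. A change of measure shows that $\alpha+\rho_k$ satisfies (3), whence $\mathbb E\alpha\ge kw-I_k$. There are therefore finite mixtures $Y_k$ of the $e^{S_k(\theta)}$ such that

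$$Z_k=k^{-1}\log(\epsilon_k+Y_k)\quad\text{satisfies}\quad\liminf_k\mathbb EZ_k\ge w.$$

With $A_k$ as in Proposition 3.1,

$$(Z_k-w)^+\le k^{-1}\log2+(A_k/k-w)^++k^{-1}Y_ke^{-A_k}.$$

Hence $\limsup\mathbb E(Z_k-w)^+\le c-w$ for every $c>w$. It follows that $Z_k\to w$ in $L^1$, and so $k^{-1}\log Y_k\to w$ in probability.

We can now choose $k_j\ge j^2$ and finitely supported $\mu_j$ on $B_j$ with

$$\mathbb P\Big(k_j^{-1}\log\int e^{S_{k_j}}d\mu_j<w(B_j)-1/j\Big)\le2^{-j}.$$

The Borel-Cantelli lemma gives the assertion. The integrals $N_n(\Theta)$ are a.s. finite because $W_n(B_1)<\infty$. $\square$

## 4. POSTERIOR CONSISTENCY AND MEAN ENVELOPES

The passage from local bounds to compact sets is Salinetti's argument, with $\bar H$ in place of the hypo-limit.

**Proposition 4.1.** *Let $m(\Pi)>-\infty$. Almost surely, every compact set on which $\bar H<m(\Pi)$ has a neighborhood whose posterior probability tends to zero exponentially.*

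*Proof.* Cover the set by finitely many open $V$ with $\limsup n^{-1}\log N_n(V)<m(\Pi)$, and use (2). $\square$

**Theorem 4.2.** *Assume (A), (B) and one of the following:*

*(i) almost surely, $\bar H(\theta)<H_0(\theta_0)$ for all $\theta\ne\theta_0$;*

*(ii) at each $\theta\ne\theta_0$, either (M) and (U1) hold, or (U2) holds.*

*Then, almost surely, $\Pi_n(C)\to0$ exponentially for every compact $C$ not containing $\theta_0$, and $\{\Pi_n\}$ is consistent at $\theta_0$ if and only if it is tight.*

*Proof.* By Theorem 3.3 and (B), (ii) implies (i). Since $m(\Pi)=H_0(\theta_0)$, the first assertion follows from Proposition 4.1.

Suppose the posteriors are tight. Given $\epsilon>0$, choose a compact $C$ with $\Pi_n(C^c)<\epsilon$ for all $n$. Then $\Pi_n(U^c)\le\Pi_n(C\setminus U)+\epsilon$, and $C\setminus U$ is compact and omits $\theta_0$. This gives consistency. Conversely, a weakly convergent sequence of probabilities on a Polish space is tight. $\square$

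The hypo-SLLN implies (i), so the theorem contains Propositions 4.2 and 4.3 of Salinetti (2003). For likelihoods, (ii) involves no integrability condition at all.

**Corollary 4.3.** *In the likelihood case, let $K$ have a unique minimizer $\theta_0$, with $K(\theta_0)<\infty$, and let $\Pi\{K<K(\theta_0)+\delta\}>0$ for all $\delta>0$. Suppose that at each $\theta\ne\theta_0$ one of the following holds:*

*(i) almost surely, $\theta'\mapsto f_{\theta'}(X_1|\omega)$ is upper semicontinuous at $\theta$;*

*(ii) almost surely, the predictive law $\theta'\mapsto f_{\theta'}(x|\omega)\lambda(dx)$ is weakly continuous at $\theta$.*

*Then, almost surely, the posteriors are consistent at $\theta_0$ if and only if they are tight.*

*Proof.* Condition (M) holds with $\alpha=0$. The two alternatives are (U1) and (U2) for $k=1$. $\square$

The next theorem shows that (M) is the exact substitute for Wald's envelope.

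**Theorem 4.4.** *In the i.i.d. case assume (B). Suppose that every $\theta\ne\theta_0$ satisfies (U1) and has a neighborhood on which $\mathbb E\,h^-$ is bounded. The following are equivalent:*

*(i) for every prior satisfying (A), almost surely, consistency at $\theta_0$ is equivalent to tightness;*

*(ii) every prior with countable compact support and an atom at $\theta_0$ is a.s. consistent at $\theta_0$;*

*(iii) (M) holds at every $\theta\ne\theta_0$;*

*(iv) every $\theta\ne\theta_0$ has a neighborhood $V$ such that*

$$\sup_\mu\ \mathbb E\log^+\!\int e^{h(X_1,\theta')}\mu(d\theta')<\infty,$$

*the supremum being over the finitely supported probabilities on $V$.*

*Proof.* Statements (iii) and (iv) are equivalent by (6). Theorem 4.2 gives (iii) $\Rightarrow$ (i). Compact support makes the posteriors tight, so (i) $\Rightarrow$ (ii).

Suppose (M) fails at some $\theta\ne\theta_0$. Let $\Pi$ and $N_n$ be given by Proposition 3.5, for a neighborhood $V$ that omits $\theta_0$. The prior $(\delta_{\theta_0}+\Pi)/2$ has countable compact support, in which $\theta_0$ is isolated. Its posterior odds against $\theta_0$ are $N_n(\Theta)e^{-S_n(\theta_0)}$. Since $S_n(\theta_0)/n$ has a finite limit, the upper limit of these odds is a.s. infinite. So (ii) fails. $\square$

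*Remark* - Some assumption on $h^-$ is needed for necessity. If $h(x,\theta')=-\infty$ for all $\theta'\in V$ and all $x$ in a fixed set of positive probability, then $N_n(V)$ eventually vanishes, whatever the other values of $h$ are.

Without continuity, $w^*$ takes the place of $H_0$. The same rate also decides the global problem, with no tightness assumed.

**Theorem 4.5.** *Assume (B) and (F).*

*(i) Let (M) hold at every $\theta\ne\theta_0$. The condition*

$$w^*(\theta)<H_0(\theta_0)\quad\text{for all }\theta\ne\theta_0$$

*holds if and only if, for every prior satisfying (A), a.s. $\Pi_n(C)\to0$ exponentially for all compact $C$ not containing $\theta_0$.*

*(ii) Let $W_1(U^c)<\infty$ for every neighborhood $U$ of $\theta_0$. The condition*

$$w(U^c)<H_0(\theta_0)\quad\text{for all such }U$$

*holds if and only if, for every prior satisfying (A), a.s. $\Pi_n(U^c)\to0$ exponentially for all such $U$.*

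*In both parts the displayed condition is sufficient without (F).*

*Proof.* Sufficiency in (i) follows from Theorem 3.3 and Proposition 4.1. In (ii) it follows from (2) and (4), applied along a countable base at $\theta_0$.

For necessity in (i), suppose $w^*(\theta)\ge H_0(\theta_0)$ with $\theta\neq\theta_0$. Take balls $B_j$ shrinking to $\theta$, with $\theta_0\notin B_1$ and $W_1(B_1)<\infty$. For necessity in (ii), suppose $w(U^c)\ge H_0(\theta_0)$ and take $B_j=U^c$.

Proposition 3.6 gives a prior $\Pi$ with $\limsup n^{-1}\log N_n(\Theta)\ge H_0(\theta_0)$ a.s. It is carried by a set $C$ that omits $\theta_0$, where $C$ is compact in the first case and $C=U^c$ in the second. Under $(\delta_{\theta_0}+\Pi)/2$ the posterior odds of $C$ are $N_n(\Theta)e^{-S_n(\theta_0)}$. These do not tend to zero exponentially. $\square$

*Remark* - By (2) and (4), the posteriors are a.s. tight whenever $W_1(C^c)<\infty$ and $w(C^c)<m(\Pi)$ for some compact $C$. Tightness can also be obtained by compact embedding, as Salinetti proposed. The examples show that the embedding no longer has to keep the likelihood bounded.

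**Example 1.** [*Hidden Markov models*] Let $E$ be compact; a Euclidean space may be replaced by its one-point compactification. The observations are stationary and ergodic, with natural filtration and conditional density $q$, and are otherwise arbitrary.

The model has $d$ hidden states, a uniform initial state and parameter $\theta=(\Gamma,F_1,\dots,F_d)$. Here $\Gamma$ is any stochastic matrix and the $F_j$ are any probabilities on $E$. With the weak topology for the $F_j$, the space $\Theta$ is compact. Let $f_j$ be a jointly measurable version of the density of the $\lambda$-absolutely continuous part of $F_j$, and put

$$e^{S_n(\theta)}=\sum_{j_1,\dots,j_n}\Gamma_{j_1j_2}\cdots\Gamma_{j_{n-1}j_n}\prod_{i=1}^n\frac{f_{j_i}(X_i)}{q(X_i|T^{i-1}\omega)}.$$

If the prior is carried by absolutely continuous emission laws, $\Pi_n$ is the usual posterior. The Kullback-Leibler rate is $K=-H_0$.

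Inequality (1) holds because the entries of $\Gamma$ are at most one. Condition (U2) holds everywhere, with $c_k=d$ and

$$M_k=\sum_{j_1,\dots,j_k}\Gamma_{j_1j_2}\cdots\Gamma_{j_{k-1}j_k}\,F_{j_1}\otimes\cdots\otimes F_{j_k}.$$

Theorem 3.3 and Proposition 4.1 give the following conclusion.

*If the $\Pi$-essential infimum $K_\Pi$ of $K$ is finite, then a.s. $\Pi_n(G^c)\to0$ exponentially for every open set $G$ containing $\{K\le K_\Pi\}$.*

The data need not be mixing or come from a hidden Markov model. The matrix $\Gamma$ may be reducible and the emission densities unbounded. For comparison, the nonparametric results of Vernet (2015) concern well-specified models with transition probabilities bounded below.

**Example 2.** [*A normal mixture with unbounded likelihood*] Let the observations be i.i.d. with a non-atomic law $P$ on $[0,1]$. Write $\phi_\sigma$ for the centered normal density with standard deviation $\sigma$. Following Kiefer and Wolfowitz (1956), consider

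$$f(x,\theta)=\tfrac12\phi_1(x)+\tfrac12\phi_\sigma(x-a),\qquad\theta=(a,\sigma)\in\Theta_+=[0,1]\times(0,1].$$

*The posteriors are a.s. tight in $\Theta_+$ for every prior on $\Theta_+$ if and only if $P$ has a Lebesgue density $p$ with $\int p\log^+p<\infty$.*

To prove this, embed $\Theta_+$ in $\Theta=[0,1]^2$ by putting $f=\phi_1/2$ when $\sigma=0$, and let $h=\log f$. Then $h$ is bounded below, and (U1) holds everywhere because $P$ has no atoms.

If $P$ has such a density, $\log(1+p(X_1))$ is a mean envelope for $\Theta$. On the edge $\{\sigma=0\}$ the function $H_0$ is constant and smaller than at every point of $\Theta_+$, hence smaller than $m(\Pi)$. By Theorem 3.3 and Proposition 4.1, a neighborhood of the edge loses its posterior mass. This gives tightness.

For the converse, suppose first that (M) holds everywhere. Taking the maximum of finitely many local mean envelopes gives one for $\Theta$. By the proof of (6), it can be chosen of the form $\alpha(X_1)$. The measure $\nu=e^{-\alpha}P$ then satisfies $\int\phi_\sigma(x-a)\nu(dx)\le2$, so

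$$\nu[a-\sigma,a+\sigma]\le2\sigma/\phi_1(1)\quad\text{for all }(a,\sigma)\in\Theta_+.\tag{7}$$

Thus $\nu$ has a bounded density. Consequently $P$ has a density $p\le e^\alpha/\phi_1(1)$, and $\int p\log^+p<\infty$.

If $P$ has no such density, (M) must therefore fail at some point. Take the prior of Proposition 3.5. Its atoms on the edge can be removed, since $h$ is bounded there. As $h$ is also bounded on $\{\sigma\ge s\}$, we get $\limsup\Pi_n\{\sigma<s\}=1$ a.s. for every $s>0$. Tightness fails.

*Remark* - The conditioning in (3) cannot be omitted for dependent data. In Example 2 take $P$ uniform, so that $\mathbb Ee^h\le1$, and record each observation twice. A random starting phase makes the sequence stationary and ergodic. With probability $1/2$, the criterion at even times is the i.i.d. criterion for $2h$. A mean envelope for $2h$ would give (7) with a bound of order $\sigma^2$, which forces $\nu=0$. So (M) fails for $2h$ at some point, and Proposition 3.5 gives a prior whose integrated likelihood has no exponential bound.

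## 5. POSTERIOR CONSISTENCY AND MAXIMUM LIKELIHOOD

Wald's condition bounds the expectation of a supremum. Condition (iv) of Theorem 4.4 takes the supremum, over mixtures, outside the expectation. The parallel between Bayes and maximum likelihood survives this change if the likelihood is truncated.

**Proposition 5.1.** *Let the criterion be additive, and let $\alpha$ be a mean envelope of order 1 for $\Theta$. For $L>0$ let $H_n^L$ be the ergodic average of $h^L=\min(h,\alpha+L)$. For every prior, almost surely, for all large $n$ and all Borel sets $B$,*

$$n^{-1}\log N_n(B)\le\sup_BH_n^L+e^{-L}+2n^{-1}\log n.$$

*Proof.* Write $e^h=e^{h^L}g$ with $g=\max(1,e^{h-\alpha-L})$. Then $\mathbb E[g|\mathcal F_0]\le1+e^{-L}$. Hence $\int_\Theta\prod_{i=0}^{n-1}g\circ T^i\,d\Pi$ has mean at most $(1+e^{-L})^n$. By the Borel-Cantelli lemma it is eventually at most $n^2(1+e^{-L})^n$. Bound the remaining factor by its supremum over $B$. $\square$

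The truncated criterion has an ordinary integrable envelope. For the criterion itself, the implication goes one way only. An implication of this kind for Markov models is in Douc et al. (2020).

**Proposition 5.2.** *Under the assumptions of Theorem 4.4, suppose that on every compact set containing $\theta_0$, almost surely, all sequences that maximize $H_n$ up to a vanishing error converge to $\theta_0$. Then statements (i)-(iv) of that theorem hold.*

*Proof.* Otherwise Proposition 3.5 gives a compact $C$, not containing $\theta_0$, such that $\sup_CH_n$ is a.s. finite for each $n$ and has upper limit $\infty$. Approximate maximizers over $C\cup\{\theta_0\}$ then lie in $C$ infinitely often. $\square$

To see that (i)-(iv) do not give consistent maximizers, draw the data from the compactified mixture model of Example 2, now on the whole line, with $\theta_0=(1/2,1/2)$. Take $h=\log(f(\cdot,\theta)/f(\cdot,\theta_0))$. The assumptions of Theorem 4.4 hold, and so does (M), with $\alpha=0$. Yet $\sup_VH_n=\infty$ eventually for every neighborhood $V$ of a point of the edge. The likelihood has no maximum, and the hypo-SLLN fails.

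## 6. CONCLUSIONS AND OPEN QUESTIONS

On compact sets, posterior consistency needs an envelope only in conditional mean, and a likelihood at finite Kullback-Leibler rate always has one. For semicontinuous or weakly continuous predictive models satisfying (A) and (B), lack of tightness is therefore the only source of inconsistency, whatever the ergodic dependence and the misspecification.

The converses are narrower than the direct results. Necessity of (M) is proved for i.i.d. observations, under semicontinuity and a local bound on $\mathbb Eh^-$. Theorem 4.5 concerns exponential convergence, and its necessity part uses (F). We do not know the exact condition for a general ergodic sequence.

The characterizations also refer to all priors satisfying (A), and a particular prior may be consistent when they fail. Mean envelopes on sieves adapted to the prior could narrow this gap and might lead to rates of contraction.

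## REFERENCES

- Algoet, P. H. and Cover, T. M. (1988). Asymptotic optimality and asymptotic equipartition properties of log-optimum investment. *Ann. Probab.* **16**, 876–898.
- Barron, A. R. (1988). The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions. Tech. Rep. 7, University of Illinois.
- Douc, R., Olsson, J. and Roueff, F. (2020). Posterior consistency for partially observed Markov models. *Stochastic Process. Appl.* **130**, 733–759.
- Dupuis, P. and Ellis, R. S. (1997). *A Weak Convergence Approach to the Theory of Large Deviations*. New York: Wiley.
- Gray, R. M. (2011). *Entropy and Information Theory*, 2nd ed. New York: Springer.
- Grünwald, P. D. and Mehta, N. A. (2020). Fast rates for general unbounded loss functions: from ERM to generalized Bayes. *J. Mach. Learn. Res.* **21**(56), 1–80.
- Hess, C. (1996). Epi-convergence of sequences of normal integrands and strong consistency of the maximum likelihood estimator. *Ann. Statist.* **24**, 1298–1315.
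- Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* **27**, 887–906.
- Kingman, J. F. C. (1973). Subadditive ergodic theory. *Ann. Probab.* **1**, 883–909.
- Kleijn, B. J. K. and van der Vaart, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. *Ann. Statist.* **34**, 837–877.
- Korf, L. A. and Wets, R. J.-B. (2001). Random lsc functions: an ergodic theorem. *Math. Oper. Res.* **26**, 421–445.
- Lardy, T., Grünwald, P. and Harremoës, P. (2024). Reverse information projections and optimal e-statistics. *IEEE Trans. Inform. Theory* **70**, 7616–7631.
- Larsson, M., Ramdas, A. and Ruf, J. (2025). The numeraire e-variable and reverse information projection. *Ann. Statist.* **53**, 1015–1043.
- Leroux, B. G. (1992). Maximum-likelihood estimation for hidden Markov models. *Stochastic Process. Appl.* **40**, 127–143.
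- Li, J. Q. (1999). *Estimation of Mixture Models*. Ph.D. Thesis, Yale University.
- Mildner, T. (2026). Asymptotics of Gibbs posterior measures on infinite-dimensional hypothesis spaces. arXiv:2611.23214.
- Ram, A. and Ramdas, A. (2026). The optimal betting wealth growth rate. Preprint.
- Ramamoorthi, R. V., Sriram, K. and Martin, R. (2015). On posterior concentration in misspecified models. *Bayesian Anal.* **10**, 759–789.
- Salinetti, G. (2003). New tools for consistency in Bayesian nonparametrics. *Bayesian Statistics 7* (J. M. Bernardo et al., eds.). Oxford: University Press (with discussion).
- Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4**, 10–26.
- Shalizi, C. R. (2009). Dynamics of Bayesian updating with dependent data and misspecified models. *Electron. J. Stat.* **3**, 1039–1074.
- Vernet, E. (2015). Posterior consistency for nonparametric hidden Markov models with finite state space. *Electron. J. Stat.* **9**, 717–752.
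- Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* **20**, 595–601.
- Walker, S. (2004). New approaches to Bayesian consistency. *Ann. Statist.* **32**, 2028–2043.
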